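# Online capacitated vertex cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online version of the *capacitated vertex cover problem* (CVC) with soft capacities. The edges of a hypergraph arrive one at a time, each with a demand and at most Δ endpoints, where Δ ≥ 2. Each edge must be assigned to one of its endpoints at once and for good. The goal is to minimize the total weight of the vertex copies needed to serve the assigned demand. We show that for unit demands and for separable demands the optimal deterministic competitive ratio is exactly $\Delta+2\sqrt{\Delta-1}$. In graphs this is 4, twice the ratio without capacities, and the lower bound holds even in unweighted simple bipartite graphs with unit demands. For inseparable demands we present a deterministic algorithm with ratio $(\sqrt{\Delta-1}+\sqrt{1.7})^2$. We also show that randomization helps: against an oblivious adversary the ratio for separable demands is at most $\Delta+\sqrt{2\Delta-1}$. Finally, for separable demands we determine the optimal deterministic ratio in two further settings. It is Δ+1 when all weights are equal and all capacities are equal, and it is $2+\sqrt5$ for the prize collecting version in graphs with parallel edges.

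**Key words.** online algorithms, capacitated covering, local ratio technique, lower bounds, prize collecting covering

## 1. Introduction

**1.1. The problems.** An instance of CVC is a hypergraph $H=(V,E)$ whose edges have at most Δ endpoints, where Δ ≥ 2. Each vertex $v$ has a weight $w(v)>0$ and a positive integer capacity $c(v)$. Each edge $e$ has a positive integer demand $\ell(e)$. A solution $A$ assigns every edge to one of its endpoints, and $A(v)$ denotes the set of edges assigned to $v$. Its weight is $w(A)=\sum_v\alpha(v)w(v)$, where $\alpha(v)$ is the number of copies of $v$ used to serve $A(v)$.

Following Bar-Yehuda, Flysher, Mestre, and Rawitz [3], we distinguish three variants. With *separable demands*, $\alpha(v)=\lceil \ell(A(v))/c(v)\rceil$. With *inseparable demands*, every edge must fit entirely in one copy, so the copies of $v$ are bins of size $c(v)$. The case of *unit demands* is a special case of both.

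In *online* CVC the vertices are known in advance and the edges arrive one at a time. An arriving edge must be assigned to an endpoint, and with inseparable demands to a specific copy. This decision cannot be changed. An algorithm is *$R$-competitive* if its solution weighs at most $R\cdot\mathrm{OPT}$ on every sequence, where OPT is the offline optimum. For a randomized algorithm we use the expected weight on sequences fixed in advance.

In the *prize collecting* version an edge $e$ may instead be rejected for a penalty $\pi(e)$. The *partial* version, with irrevocable rejections, has no finite ratio. Indeed, suppose that one edge may be rejected. The first edge must be rejected because OPT = 0 at that point, and the second edge may then be arbitrarily expensive.

**1.2. Motivation.** The local ratio algorithms of [3] work in two phases. They first reduce weights and remove vertices, and they assign edges only when the recursion unwinds. For ordinary vertex cover no second phase is needed: the algorithm of Bar-Yehuda and Even [2] handles one edge at a time and has ratio Δ. It is natural to ask whether the second phase can also be dropped in the presence of capacities, and if not, what dropping it costs.

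The question also arises in the cellular planning application of [3], where edges are client areas and copies are transmitters. There it asks for the cost of connecting each client when it appears.

**1.3. Related work.** CVC was introduced by Guha et al. [9], who obtained the offline ratios Δ for unit demands and Δ+1 for separable demands. These ratios were extended in [3] to partial and prize collecting covering, and the ratio Δ+1 was extended to inseparable demands. See [5] for more recent offline work.

Without capacities the optimal deterministic online ratio is Δ. Online vertex cover in graphs was studied by Wang and Wong [16], Tang and Zhang [15], and Lu [13]. Lu showed that randomized integral algorithms cannot beat the ratio 2, even in bipartite graphs under vertex arrivals.

The best online bound for CVC that we know of is obtained as follows. Replace the cost $w(v)\lceil x\rceil$ of a positive normalized load $x$ by $w(v)(1+x)$, as Jain and Vazirani [10] did for facility location. This loses a factor of 2. The greedy algorithm of Koufogiannakis and Young [12] then gives the ratio $2\Delta$ for separable demands. We know of no earlier lower bound larger than Δ.

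Wei et al. [17] gave a dynamic constant factor algorithm for CVC in graphs, in a model where edges may be reassigned. Azar et al. [1] studied online assignment with opening costs and hard capacities, and obtained polylogarithmic bicriteria bounds.

**1.4. Our results.** We prove the following bounds. The values for graphs appear in parentheses.

| Demands | Deterministic lower bound | Deterministic algorithm | Randomized algorithm |
|---|---|---|---|
| unit or separable | $\Delta+2\sqrt{\Delta-1}$ (4) | $\Delta+2\sqrt{\Delta-1}$ (4) | $\Delta+\sqrt{2\Delta-1}$ (< 3.74) |
| inseparable | $\Delta+2\sqrt{\Delta-1}$ (4) | $(\sqrt{\Delta-1}+\sqrt{1.7})^2$ (< 5.31) | $\Delta+0.7+\sqrt{3.4\Delta-2.4}$ (< 4.80) |

Our main result is the lower bound, which needs only unit weights and unit demands. It shows that no deterministic online algorithm attains the ratios of [3, 9], whatever its running time. For unit demands, capacities do not increase the offline ratio Δ, but online they add exactly $2\sqrt{\Delta-1}$. The proof is an adversary that repeatedly strengthens its own strategy. The recurrence behind it resembles the one in the lower bound for online bidding [4].

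Our deterministic algorithm is the greedy algorithm mentioned above with the two parts of the cost scaled differently, an idea used in facility location by Mahdian, Ye, and Zhang [14]. For separable demands it improves on $2\Delta$ when Δ ≥ 3. When Δ = 2, the new fact is that 4 is optimal. The randomized algorithm shows that randomization helps in graphs, although it does not help without capacities.

We also obtain two further tight deterministic bounds for separable demands. With equal weights and equal capacities the ratio is Δ+1. For the prize collecting version, with parallel edges allowed, it is $\frac{1+\sqrt5}{2}\Delta+1$ when Δ ≤ 3 and $\Delta+2\sqrt{\Delta-1}$ when Δ ≥ 4. We do not determine the optimal ratio for inseparable demands or for randomized algorithms.

**1.5. Overview.** Section 2 contains definitions. The deterministic algorithm is given in section 3 and the matching lower bound in section 4. Section 5 deals with inseparable demands, and section 6 with randomization. Uniform instances are considered in section 7, and the prize collecting version in section 8.

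## 2. Preliminaries

**2.1. Notation and terminology.** We denote an optimal offline solution by $A^*$ and its numbers of copies by $\alpha^*$. A hypergraph is *simple* if no two edges have the same set of endpoints. With inseparable demands we delete from each edge $e$ the endpoints whose capacity is smaller than $\ell(e)$, and we assume that some endpoint remains.

**2.2. Sizes of edges.** The next definition lets us analyze all variants together.

DEFINITION 2.1. *Let $\kappa\ge1$. A $\kappa$-sizing consists of numbers $s(e,v)\geq0$ for $v\in e$, known when $e$ arrives, and an online rule for placing the edges assigned to $v$ in copies of $v$, such that*

1. *the rule uses no copy if $A(v)=\emptyset$, and at most $1+\sum_{e\in A(v)}s(e,v)$ copies otherwise;*
2. $\sum_{e\in A^*(v)}s(e,v)\le\kappa\,\alpha^*(v)$.

With separable demands, $s(e,v)=\ell(e)/c(v)$ is a 1-sizing. Given a sizing, we call $\lambda(e,v)=w(v)s(e,v)$ the *linear cost* of $e$ at $v$.

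## 3. Online capacitated covering with separable demands

In this section we present a deterministic algorithm that works with any sizing.

**3.1. The algorithm.** Algorithm 1 has a parameter $q\in(0,1]$. It maintains a residual weight $r(v)$ for each vertex, initially $w(v)$. When an edge arrives, each endpoint bids its residual weight plus $q$ times its linear cost. The lowest bid wins and becomes the *price* of the edge. Every endpoint then reduces its residual weight by the part of the price that exceeds its own discounted linear cost.

> **Algorithm 1: ASSIGN**$(e)$
>
> 1: $p(e)\leftarrow\min_{v\in e}\{r(v)+q\lambda(e,v)\}$, and let the *winner* $v_e$ attain the minimum
>
> 2: **for** every $v\in e$ **do** $d(e,v)\leftarrow\max\{0,\,p(e)-q\lambda(e,v)\}$ and $r(v)\leftarrow r(v)-d(e,v)$
>
> 3: assign $e$ to $v_e$

LEMMA 3.1. *Let $A$ be the solution computed by Algorithm 1 with a $\kappa$-sizing. Then* (i) $w(A)\le(\Delta-1+1/q)\sum_e p(e)$, *and* (ii) $\sum_e p(e)\le(1+\kappa q)\,\mathrm{OPT}$.

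We prove the lemma below. First we use it to bound the competitive ratio.

THEOREM 3.2. *With a $\kappa$-sizing and $q=1/\sqrt{\kappa(\Delta-1)}$, Algorithm 1 is $(\sqrt{\Delta-1}+\sqrt\kappa)^2$-competitive. In particular, it is $(\Delta+2\sqrt{\Delta-1})$-competitive for separable demands.*

*Proof.* By Lemma 3.1 the ratio is at most
$$(\Delta-1+1/q)(1+\kappa q)=\Delta-1+\kappa+2\sqrt{\kappa(\Delta-1)}.\qquad∎$$

**3.2. Proof of Lemma 3.1.** We use two observations, both immediate from lines 1 and 2.

OBSERVATION 1. *For every $v\in e$ we have $d(e,v)\le p(e)\le q\lambda(e,v)+d(e,v)$. The second inequality is an equality for $v=v_e$.*

OBSERVATION 2. *Residual weights stay nonnegative, so $\sum_{e\ni v}d(e,v)\le w(v)$. Equality holds from the moment $v$ wins an edge.*

*Proof of Lemma 3.1.* By Observation 2, the first copy of each used vertex is paid for by its weight reductions. By Definition 2.1, the other copies are paid for by linear costs. Hence
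$$w(A)\le\sum_e\Big(\sum_{v\in e}d(e,v)+\lambda(e,v_e)\Big).$$
Each endpoint other than $v_e$ contributes at most $p(e)$ to the term of $e$. Since $q\le1$, the winner contributes $d(e,v_e)+\lambda(e,v_e)\le p(e)/q$. This proves (i).

For (ii), let $A^*(v)\neq\emptyset$. The two observations and Definition 2.1 give
$$\sum_{e\in A^*(v)}p(e)\le q\kappa\,\alpha^*(v)w(v)+w(v)\le(1+\kappa q)\,\alpha^*(v)w(v).$$
Summing over $v$ completes the proof. ∎

## 4. A matching lower bound for unit demands

In this section all weights and demands are 1. We fix a number $R$ and describe an adversary that tries to show that a deterministic algorithm is not $R$-competitive.

**4.1. Pools.** The adversary works with large sets of vertices of which the offline solution buys one copy each. It tries to get as much as possible out of the unused capacity of these copies.

For a vertex set $X$, let $\mathrm{alg}(X)$ be the total number of copies of vertices in $X$ that the algorithm owns at the end. Let $\mathrm{off}(X)$ be the corresponding number for an assignment exhibited by the adversary.

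DEFINITION 4.1. *At a given moment, a set $P$ of vertices with a common capacity $c$ is a $K$-pool if $c\ge K$, $|P|\ge Kc$, and each vertex of $P$ belongs to at most $c/K$ of the edges presented so far.*

*A number $Y\ge0$ is attainable if there is a positive integer $K$ with the following property. Given any $K$-pool $P$, and whatever the algorithm does, the adversary can present finitely many new edges on $P$ and a set $Z$ of new vertices, and then exhibit an assignment of the new edges, such that*

1. *for each $v\in P$, the old edges containing $v$ and the new edges assigned to $v$ number at most $c$ in total;*
2. $\mathrm{alg}(P\cup Z)\ge R\cdot\mathrm{off}(Z)+Y|P|$.

The value 0 is attainable by doing nothing. The next lemma improves any given strategy.

LEMMA 4.2. *Let $Y$ be attainable, and let $a>0$ satisfy $a\ge R-Y-\Delta+2$. Then every positive $Y'<2+(\Delta-1)/a$ is attainable.*

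Before proving the lemma we derive the lower bound from it.

THEOREM 4.3. *No deterministic algorithm for online CVC has a competitive ratio smaller than $\Delta+2\sqrt{\Delta-1}$. This holds for unit weights and unit demands in simple hypergraphs, and for Δ = 2 in simple bipartite graphs.*

*Proof.* Suppose that some algorithm is $R$-competitive, and let $Y^*$ be the supremum of the attainable numbers. Apply the strategy for an attainable $Y$ to a pool $P$ at the start of the sequence. Then $\mathrm{OPT}\le|P|+\mathrm{off}(Z)$, so the algorithm pays at least $R\cdot\mathrm{OPT}+(Y-R)|P|$. Hence $Y^*\le R$.

Let $a^*=R-Y^*-\Delta+2$. For every $a>\max\{a^*,0\}$ there is an attainable $Y$ to which Lemma 4.2 applies, so $Y^*\ge2+(\Delta-1)/a$. Since $Y^*$ is finite, it follows that $a^*>0$ and $Y^*\ge2+(\Delta-1)/a^*$. Therefore
$$R=Y^*+a^*+\Delta-2\ \ge\ \Delta+a^*+\frac{\Delta-1}{a^*}\ \ge\ \Delta+2\sqrt{\Delta-1}.\tag{4.1}$$

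The argument needs only the strategies obtained from the empty one by repeated use of Lemma 4.2, and we may take the supremum over these alone. As the proof of the lemma shows, they never repeat an edge. Moreover, each of their edges joins one vertex of a pool to vertices created one level deeper in the recursion. For Δ = 2 the graph is therefore bipartite.

Finally, each strategy has a finite game tree. All vertices that it might use can thus be announced in advance. ∎

Since the initial pool may be arbitrarily large, allowing an additive constant in the definition of competitiveness does not affect the theorem.

**4.2. Proof of Lemma 4.2.** The idea is to let the pool compete with new vertices. If the algorithm fills a copy of each pool vertex while buying few competitors, then the offline solution uses competitors instead, and the adversary makes a small gain. This can be repeated. If the algorithm buys many competitors, then the offline solution uses the free capacity of the pool, and the adversary makes a large gain once.

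*Parameters.* Write $D=\Delta-1$, and let $K$ be the integer that comes with $Y$. Choose $\sigma\in(0,1/2]$ so small that
$$\beta:=D-\sigma\big(3D+\tfrac72a\big)>0\qquad\text{and}\qquad 2+\frac{\beta(1-\sigma)}{a}-2\sigma\ge Y'.\tag{4.2}$$
This is possible because $Y'<2+D/a$. Let $J=\lceil2Y'/\sigma\rceil$ and $M=\lceil4JD/\sigma\rceil$, and choose an integer
$$K'\ge\max\Big\{\frac1\sigma,\ \frac{2(J+1)D}{\sigma^2a},\ \Big(1+\frac{YK^2}{\sigma}\Big)M\Big\}.$$

Let $P$ be a $K'$-pool with $N$ vertices of capacity $c$, and let $B=Mc$. Note that $N\ge B$. Split $P$ into at most $2N/B$ *blocks*, each with at most $B$ vertices.

*Sweeps.* A *sweep* presents one edge at each vertex of $P$, block after block. At the start of a block the adversary creates a *group* of $D$ new vertices, called *competitors*, each of capacity $KB$. The edge presented at $v\in P$ consists of $v$ and those members of the current group that have not yet received an edge from the algorithm.

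Once all its members have received an edge, the group is *complete*, and a new group is created for the next vertex of the block. A group that is not complete at the end of its block is abandoned, and we call it *incomplete*.

Every group has a member that belongs to all the edges of that group. We fix one such member and call it the *survivor*. A survivor belongs to at most $B$ edges. The *density* of a sweep is the number of its groups divided by $N$.

*Epochs.* An *epoch* consists of $T=\lceil(1+\sigma)c\rceil$ sweeps. Since $c\geq1/\sigma$, we have $T\le(1+2\sigma)c\le2c$. Let $\Phi_i$ be the sum of the densities of the sweeps in epoch $i$. The epoch is *dense* if $\Phi_i\ge(1-\sigma)/a$, and *sparse* otherwise.

The adversary stops after the first dense epoch, or after $J$ sparse epochs. Let $j$ be the number of epochs played, and let $\Phi=\sum_{i\le j}\Phi_i$.

OBSERVATION 3. $\mathrm{alg}(P)\ge N\,(j+1-\sigma a\Phi/2)$.

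*Proof.* Each $v\in P$ belongs to $jT\ge jc+\sigma c$ new edges. Unless at least $\sigma c$ of them went to competitors, the algorithm owns at least $j+1$ copies of $v$.

There are $\Phi N$ groups, and each competitor receives at most one edge during the sweeps. Hence at most $D\Phi N/(\sigma c)$ vertices of $P$ have fewer than $j+1$ copies. The claim follows because $c\ge K'$ implies $(J+1)D/(\sigma c)\le\sigma a/2$. ∎

*The offline assignment.* The adversary treats each sweep in one of two ways. It *keeps* a sweep by assigning each of its edges to its endpoint in $P$. It *delegates* a sweep by assigning each of its edges to the survivor of its group.

If the last epoch is dense, the adversary keeps the $c-\lfloor\sigma c\rfloor$ sweeps of largest density in that epoch. All other sweeps are delegated. A vertex of $P$ has at most $\lfloor\sigma c\rfloor$ old edges, so the first requirement of Definition 4.1 holds.

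Let $\Phi_{\rm keep}$ and $\Phi_{\rm del}$ be the total densities of the kept and the delegated sweeps. If the last epoch is dense, then
$$\Phi_{\rm keep}\ge\frac{1-\sigma}{1+2\sigma}\,\Phi_j\ge(1-3\sigma)\Phi_j.\tag{4.3}$$

Let $Q$ be the set of survivors of the delegated sweeps. If $|Q|\ge K^2B$, then $Q$ is a $K$-pool, and the adversary finishes by playing the strategy for $Y$ on $Q$. Let $Z'$ be the set of vertices that this strategy creates. If $|Q|<K^2B$, the adversary does nothing more, and $Z'=\emptyset$. In both cases the offline assignment needs only one copy of each vertex of $Q$, and
$$\mathrm{alg}(Q\cup Z')\ge R\cdot\mathrm{off}(Z')+Y|Q|-YK^2B.\tag{4.4}$$
Let $Z$ consist of $Z'$ and all competitors. Then $\mathrm{off}(Z)\le|Q|+\mathrm{off}(Z')$.

OBSERVATION 4. $\mathrm{alg}(Z)-R\cdot\mathrm{off}(Z)\ge N\,(D\Phi_{\rm keep}-a\Phi_{\rm del}-2\sigma)$.

*Proof.* We add up the contributions of the groups, using (4.4) for the survivors in $Q$.

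A complete group in a kept sweep contributes $D$. A complete group in a delegated sweep contributes $D-1$ through its other members and $Y-R$ through its survivor. This sum is $\Delta-2+Y-R\ge-a$. An incomplete group falls short of the corresponding bound by at most $D$.

There are at most $2Jc$ sweeps, each with at most $2N/B$ incomplete groups. So the total shortfall is at most $4JDN/M\le\sigma N$. The last term of (4.4) satisfies $YK^2B\le\sigma K'c\le\sigma N$. ∎

*Proof of Lemma 4.2.* Let $G=(\mathrm{alg}(P\cup Z)-R\cdot\mathrm{off}(Z))/N$. We must show that $G\ge Y'$. By Observations 3 and 4,
$$G\ \ge\ 1-2\sigma+\big(j-\tfrac12\sigma a\Phi+D\Phi_{\rm keep}-a\Phi_{\rm del}\big).$$

We split the expression in parentheses among the epochs. A sparse epoch $i$ is delegated entirely, so it contributes
$$1-a(1+\tfrac\sigma2)\Phi_i\ \ge\ 1-(1+\tfrac\sigma2)(1-\sigma)\ \ge\ \tfrac\sigma2.$$
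By (4.3), a dense last epoch contributes at least
$$1+\big(D(1-3\sigma)-3\sigma a-\tfrac12\sigma a\big)\Phi_j\ =\ 1+\beta\Phi_j\ \ge\ 1+\frac{\beta(1-\sigma)}{a}.$$

If all $J$ epochs are sparse, then $G\ge J\sigma/2\ge Y'$. Otherwise $G\ge2-2\sigma+\beta(1-\sigma)/a\ge Y'$ by (4.2). ∎

## 5. Online capacitated covering with inseparable demands

For inseparable demands each vertex packs its edges with FIRST-FIT, and we use the classical weights of Garey et al. [8] as sizes. For $x\in(0,1]$ let $\omega(x)=\frac65x+b(x)$, where the *bonus* is
$$b(x)=\begin{cases}0,&x\le\frac16,\\ \frac35(x-\frac16),&\frac16<x\le\frac13,\\ \frac1{10},&\frac13<x\le\frac12,\\ \frac25,&x>\frac12.\end{cases}$$
The following lemma is known. For completeness we include a proof, along the lines of Dósa and Sgall [6].

LEMMA 5.1. *FIRST-FIT and the numbers $s(e,v)=\omega(\ell(e)/c(v))$ form a 1.7-sizing.*

*Proof.* Scale the bins to size 1. We first show that the bonuses in one bin sum to at most $1/2$, so that the bin has $\omega$-weight at most 1.7.

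If no item exceeds $1/2$, then at most five items have a positive bonus, each at most $1/10$. Otherwise one item has bonus $2/5$, and the rest have total size below $1/2$. At most two of them have a positive bonus. One such bonus is at most $1/10$, and two sum to at most $\frac35(\frac12-\frac13)=\frac1{10}$.

Now consider a FIRST-FIT packing. A bin containing an item larger than $1/2$ has weight at least 1. Let $C_1,\dots,C_m$ be the other bins in order of opening, and let $z_1,\dots,z_m$ be their loads. It suffices to show that their total weight is at least $m-1$, so assume $m\ge2$.

Every item in a bin after $C_h$ is larger than $1-z_h$. In particular, each of $C_1,\dots,C_{m-1}$ contains at least two items. Let $i$ be the least index below $m$ with $z_i<2/3$, or $i=m-1$ if there is none.

- For $h<i$, the sum of $\frac65z_h$ and the bonuses in $C_{h+1}$ is at least 1. This is clear if $z_h\ge5/6$. Otherwise $z_h=\frac56-x$ with $x\le\frac16$, and two items of $C_{h+1}$ have bonus at least $\frac35x$ each.
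- For $i<h<m$, the bin $C_h$ contains two items larger than $1/3$, so its weight is at least 1.
- Finally, $\frac65(z_i+z_m)>1$.

These $m-1$ terms use disjoint parts of the total weight. ∎

Combining the lemma with Theorem 3.2 gives the following.

THEOREM 5.2. *There is a deterministic $(\sqrt{\Delta-1}+\sqrt{1.7})^2$-competitive algorithm for online CVC with inseparable demands.*

## 6. Randomized assignments

In this section we keep the prices of Algorithm 1 but allow a vertex to be used before it is fully paid for, as in randomized rent-or-buy algorithms [11].

Let $f(v)=1-r(v)/w(v)$. At the start, each vertex draws a threshold $\tau(v)$ uniformly from $(0,1]$. We call $v$ *available* if $f(v)\ge\tau(v)$. Algorithm 2 is obtained from Algorithm 1 by replacing line 3 with the following line.

> 3′: assign $e$ to an available endpoint $v$ that minimizes $\lambda(e,v)$

The winner has $f(v_e)=1$ after line 2, so an available endpoint exists. The values of $p$, $d$, and $f$ do not depend on the thresholds.

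THEOREM 6.1. *With a $\kappa$-sizing and $q=1/\sqrt{2\kappa(\Delta-1)+1}$, Algorithm 2 is $\big(\Delta-1+\kappa+\sqrt{2\kappa(\Delta-1)+1}\big)$-competitive against an oblivious adversary. For separable demands the ratio is $\Delta+\sqrt{2\Delta-1}$.*

*Proof.* A vertex $v$ is available at the end with probability $\sum_e d(e,v)/w(v)$. Hence the expected weight of the solution is at most $\sum_e \chi(e)$, where $\chi(e)$ is $\sum_{v\in e}d(e,v)$ plus the expected linear cost of $e$ at the endpoint that receives it.

Let $g(x)=\max\{1,(1-x)/q\}$. Fix an edge $e$, and let $u$ be the endpoint to which $A^*$ assigns it. Let $x$ be the value of $f(u)$ just after $e$ is processed. Write $v=v_e$, and omit $e$ from the notation. We claim that
$$\chi\le\big(1+(\Delta-1)q\big)\lambda(u)+\big(\Delta-1+g(x)\big)d(u).\tag{6.1}$$

If $\lambda(v)\le\lambda(u)$, then $\chi\le(\Delta-1)p+d(u)+\lambda(u)$, and (6.1) follows from Observation 1.

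Otherwise let $t=\lambda(v)-\lambda(u)>0$. Then $d(u)=d(v)+qt$. Since $u$ is available with probability $x$, the expected linear cost is at most $\lambda(u)+(1-x)t$. Therefore
$$\chi\le(\Delta-2)p+d(u)+\lambda(u)+d(v)+(1-x)t\le(\Delta-2)p+d(u)+\lambda(u)+g(x)d(u).$$
Again (6.1) follows from Observation 1.

Now sum (6.1) over $e\in A^*(u)$. Each such edge increases $f(u)$ by $d(e,u)/w(u)$, and $g$ is nonincreasing. So the terms $g(x)d(u)$ sum to at most
$$w(u)\int_0^1g(x)\,dx=w(u)\,\frac{1+q^2}{2q}.$$
The competitive ratio is therefore at most
$$\kappa\big(1+(\Delta-1)q\big)+\Delta-1+\frac{1+q^2}{2q},$$
which equals the stated value for our choice of $q$. ∎

## 7. Uniform capacitated vertex cover

The adversary of section 4 uses vertices of very different capacities. In this section we show that this is necessary. An instance is *uniform* if all weights are 1 and all capacities equal the same number $c$. The bioinformatics application that motivated CVC [9] is of this type.

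THEOREM 7.1. *On uniform instances with separable demands there is a deterministic $(\Delta+1)$-competitive algorithm. No smaller ratio can be achieved deterministically for all $c$, even with unit demands in simple hypergraphs.*

*Proof.* When an edge with no marked endpoint arrives, mark all its endpoints. Assign each edge to a marked endpoint. The edges that cause marking are disjoint, so at most $\Delta\cdot\mathrm{OPT}$ vertices are marked. The weight of the solution is at most the number of marked vertices plus $\ell(E)/c$, and $\ell(E)/c\le\mathrm{OPT}$.

For the lower bound let $n=c-\Delta$. The adversary proceeds in three stages.

First, it creates $n$ groups of Δ vertices. In each group it presents, Δ−1 times, the edge formed by the members that have not yet received an edge. The algorithm buys Δ−1 members of each group. The remaining member belongs to all Δ−1 edges of its group. Let $P$ be the set of these $n$ remaining vertices.

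Second, it presents the complete graph on $P$. Say that $u$ *beats* $v$ if the algorithm assigns $\{u,v\}$ to $v$. Every tournament on at most $n$ vertices has a dominating set of size at most $1+\log_2n$, obtained by repeatedly choosing a vertex that beats at least half of the other undominated vertices (cf. [7]). Remove such a set Δ times in succession, and let $S$ be the union of the removed sets. Then $|S|\le\Delta(1+\log_2n)$, and every $v\in P\setminus S$ is beaten by at least Δ vertices of $S$.

The offline solution assigns the edges of the first stage to $P$. It assigns the edges between $S$ and $P\setminus S$ to $S$, and agrees with the algorithm on the other edges. All its loads are at most $c$. At every $v\in P\setminus S$, its load is at least one smaller than the load of the algorithm.

Third, at each $v\in P\setminus S$ the adversary presents edges joining $v$ to distinct new leaves. The offline solution assigns them to $v$, and the adversary stops when the offline load of $v$ is $c$. The algorithm must now serve at least $c+1$ edges with $v$ and its leaves, which takes at least two copies.

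Thus $\mathrm{OPT}\le n$, while the algorithm pays at least $(\Delta+1)n-2|S|$. The ratio tends to Δ+1 as $c\to\infty$. ∎

## 8. Prize collecting capacitated vertex cover

In this section an edge may be rejected for its penalty $\pi(e)$, and parallel edges are allowed. Let $\gamma=(1+\sqrt5)/2$.

THEOREM 8.1. *For unit demands and for separable demands, the optimal deterministic competitive ratio of prize collecting CVC is $\gamma\Delta+1$ if $\Delta\in\{2,3\}$, and $\Delta+2\sqrt{\Delta-1}$ if $\Delta\ge4$.*

*Proof.* For the upper bound let $q=\min\{1/\gamma,\,1/\sqrt{\Delta-1}\}$. In line 1 of Algorithm 1 add the bid $(1+q)\pi(e)$, and reject $e$ if this bid wins. Line 2 is executed in either case.

Since $p(e)\le(1+q)\pi(e)$, Lemma 3.1(ii) still holds with $\kappa=1$. In the proof of Lemma 3.1(i), the term of a rejected edge is at most $(\Delta+\frac1{1+q})p(e)$. This is at most $(\Delta-1+\frac1q)p(e)$, because $q^2+q\le1$. So the ratio is at most $(1+q)(\Delta-1+1/q)$, which is the stated value.

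For the lower bound, consider an $R$-competitive algorithm and instances with unit weights and demands. If the $t$th edge of a sequence has penalty $Rt+1$, then the algorithm cannot reject it, since $\mathrm{OPT}\le t$ at that moment. With such penalties the strategies of section 4 remain valid, and so does (4.1). This settles the case Δ ≥ 4. For the other cases we show that
$$a^*\ge1+\frac{\Delta}{R-1}.\tag{8.1}$$

Suppose not. Then there are an attainable $Y$, with its integer $K$, and a positive $\theta_0<\Delta/(R-1)$, such that $\theta_0+\Delta-1+Y-R>0$. Fix $\sigma\in(0,1]$ with $\Delta-(R-1)\theta_0-R\Delta\sigma>0$. Let $m=\lceil(R+1)/\sigma\rceil$ and $c=K(m+\Delta)$.

A *round* starts with a group of Δ new vertices of capacity $c$. The adversary repeatedly presents an edge of penalty $\sigma$, formed by the members that have not yet received an edge. If only one such member is left, a new leaf is added to the edge. An edge that the algorithm does not assign to the group is *wasted*, and costs the algorithm at least $\sigma$. The round ends when all members have received an edge, or when $m$ edges have been wasted.

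Let $\theta$ be $\sigma$ times the number of wasted edges. As before, some survivor belongs to all edges of the round, of which there are at most $m+\Delta$. The *gain* of a round is its cost to the algorithm minus $R$ times its offline cost. If the offline solution buys the survivor, we count the algorithm's cost for that survivor as $Y$. There are three cases.

- All members received an edge and $\theta\le\theta_0$. The offline solution rejects all edges of the round. The gain is at least $\theta+\Delta-R(\theta+\Delta\sigma)\ge\Delta-(R-1)\theta_0-R\Delta\sigma>0$.
- All members received an edge and $\theta>\theta_0$. The offline solution buys the survivor. The gain is at least $\theta_0+\Delta-1+Y-R>0$.
- Some member received no edge. Then $\theta\ge R+1$. The offline solution buys the survivor, and the gain is at least 1.

After many rounds, the adversary plays the strategy for $Y$ on the set of bought survivors, provided that this set is a $K$-pool. This justifies counting each of them as $Y$. If the set is too small to be a $K$-pool, the error is at most $YKc$, which does not depend on the number of rounds. Each round gains at least a fixed positive amount, so the total gain is eventually positive. This contradicts $R$-competitiveness and proves (8.1).

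Now let $\Delta\in\{2,3\}$, and suppose that $R<\gamma\Delta+1$. By (8.1), $a^*>1+1/\gamma=\gamma>\sqrt{\Delta-1}$. The function $a+(\Delta-1)/a$ is increasing for $a\ge\sqrt{\Delta-1}$, so (4.1) gives
$$R\ge\Delta+\gamma+\frac{\Delta-1}{\gamma}=\gamma\Delta+1,$$
a contradiction. ∎

## References

[1] Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi, *Online mixed packing and covering*, in Proceedings of the 24th ACM-SIAM Symposium on Discrete Algorithms, 2013.

[2] R. Bar-Yehuda and S. Even, *A linear time approximation algorithm for the weighted vertex cover problem*, J. Algorithms, 2 (1981), pp. 198–203.

[3] R. Bar-Yehuda, G. Flysher, J. Mestre, and D. Rawitz, *Approximation of partial capacitated vertex cover*, SIAM J. Discrete Math., 24 (2010), pp. 1441–1469.

[4] M. Chrobak and C. Kenyon-Mathieu, *Competitiveness via doubling*, SIGACT News, 37 (2006).

[5] R. Dabas, S. Khuller, and E. Rivkin, *Capacitated partition vertex cover and partition edge cover*, arXiv:2512.17844, 2025.

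[6] G. Dósa and J. Sgall, *First Fit bin packing: A tight analysis*, in Proceedings of the 30th Symposium on Theoretical Aspects of Computer Science, 2013.

[7] P. Erdős, *On a problem in graph theory*, Math. Gaz., 47 (1963), pp. 220–223.

[8] M. R. Garey, R. L. Graham, D. S. Johnson, and A. C. Yao, *Resource constrained scheduling as generalized bin packing*, J. Combin. Theory Ser. A, 21 (1976), pp. 257–298.

[9] S. Guha, R. Hassin, S. Khuller, and E. Or, *Capacitated vertex covering*, J. Algorithms, 48 (2003), pp. 257–270.

[10] K. Jain and V. V. Vazirani, *Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation*, J. ACM, 48 (2001), pp. 274–296.

[11] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, *Competitive randomized algorithms for nonuniform problems*, Algorithmica, 11 (1994), pp. 542–571.

[12] C. Koufogiannakis and N. E. Young, *Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost*, Algorithmica, 66 (2013), pp. 113–152.

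[13] T. Lu, *Tight lower bounds for online vertex cover under vertex arrivals*, arXiv:2608.09210, 2026.

[14] M. Mahdian, Y. Ye, and J. Zhang, *Approximation algorithms for metric facility location problems*, SIAM J. Comput., 36 (2006), pp. 411–432.

[15] Z. G. Tang and Y. Zhang, *A tight bound on online vertex cover under edge arrivals*, arXiv:2608.04994, 2026.

[16] Y. Wang and S. C. Wong, *Two-sided online bipartite matching and vertex cover: Beating the greedy algorithm*, in Proceedings of the 42nd International Colloquium on Automata, Languages, and Programming, 2015.

[17] H.-T. Wei, W.-K. Hon, P. Horn, C.-S. Liao, and K. Sadakane, *An O(1)-approximation algorithm for dynamic weighted vertex cover with soft capacity*, arXiv:1802.05623, 2018.
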